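\documentclass[a4paper,twocolumn,english]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}

\newcommand{\col}{\operatorname{col}}
\newcommand{\re}{\operatorname{Re}}

\allowdisplaybreaks

\begin{document}

\title{Exponential stability of linear time-delay systems: a short proof of the Hien--Trinh criteria}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle
\pagestyle{plain}

\begin{abstract}
Hien and Trinh used two weighted integral inequalities to obtain a linear matrix inequality (LMI) that guarantees a prescribed decay rate for linear systems with constant discrete and distributed delays. We prove their theorem, with the same LMI and the same rate, without a Lyapunov--Krasovskii functional. An exponential solution that decays too slowly gives an explicit vector on which the LMI fails, and the classical characteristic root criterion finishes the proof. The two inequalities are obtained together from Bessel's inequality, with constants supplied by Taylor's formula. Their second criterion, for a delay that varies in a bounded interval, is proved by direct integration, with the triangle inequality in place of the reciprocally convex combination lemma.
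\end{abstract}

\section{Introduction}

For a stable time-delay system one usually wants to know how fast the solutions decay. Computable bounds on the rate are commonly expressed as linear matrix inequalities (LMIs) and justified by Lyapunov--Krasovskii functionals (LKFs) with exponential weights \cite{MK,BSG}. Hien and Trinh \cite{HT} sharpened this method by keeping the weight inside the integral inequalities. They derived a single and a double weighted integral inequality (WII), and from these a stability criterion for constant delays \cite[Theorem~1]{HT}, which is our main subject. They also gave a criterion for time-varying delays \cite[Theorem~2]{HT}.

Their proof has two halves. The first obtains the WIIs by perturbing a Jensen-type inequality and optimizing the perturbation. The second differentiates an LKF containing single, double and triple integrals. A shorter route through the first half is known. Inequalities of this kind are cases of Bessel's inequality \cite{SG15,GT}, which Feng and Nguang \cite{FN} formulate for general weights and Vong, Hoi and Shi \cite{VHS} work out for the exponential weight. The shortest proof that we can assemble from the literature is this projection argument followed by the LKF argument of \cite{HT}.

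However, that proof retains the whole second half. The functional must be found, differentiated, and bounded from both sides. It also contains $\dot x$, so it need not be finite on a continuous initial function. One must therefore restart the solution after one delay interval, or use a stronger norm on the initial data as in \cite{BSG}.

In this paper, we replace the second half by the substitution of one vector into the LMI. The vector comes from a solution $e^{\lambda t}v$. On such a solution differentiation is multiplication by $\lambda$, and the only estimate needed besides the WIIs is $e^{\nu s}\le1$ for $\nu\ge0\ge s$. In exchange we use the textbook fact that the characteristic roots determine the decay rate; its short proof is included. In the first half we follow the known projection argument, arranged so that both WIIs are one statement and all the moments are Taylor remainders. Characteristic roots are not available for a time-varying delay, and there we integrate the LMI along a solution.

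The underlying ideas are not new. Testing on an eigenvector is the classical way to show that Lyapunov's matrix inequality implies stability. Zhang, Knospe and Tsiotras \cite{ZKT} interpreted several LKF conditions in the frequency domain. Closest to our argument, Ariba, Gouaisbaut, Seuret and Peaucelle \cite{AGSP} combine Bessel's inequality with quadratic separation to construct LMIs for asymptotic stability. The integration argument is familiar from integral quadratic constraints \cite{KR,BLPR}. What we add is a direct verification of the criteria of \cite{HT} as they stand, with no feedback representation and no separation theorem.

Section~\ref{sec:2} recalls the root criterion, and Section~\ref{sec:3} proves the WIIs. The proof of the main theorem is completed in Section~\ref{sec:4a}, and the time-varying case is treated in Section~\ref{sec:4b}. As the LMIs are unchanged, we refer to \cite{HT} for numerical examples.

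\section{Preliminaries}\label{sec:2}

For a real symmetric matrix $M$ and a complex vector $u$, write $M[u]=u^*Mu$. Since $M[u]=M[\re u]+M[\operatorname{Im}u]$, definiteness over $\mathbb{R}$ and over $\mathbb{C}$ coincide.

Let $h>0$ and $A_0,A_1,A_2\in\mathbb{R}^{n\times n}$. The main theorem concerns the equation
\begin{equation}\label{sys}
\dot x(t)=A_0x(t)+A_1x(t-h)+A_2\int_{t-h}^tx(s)ds
\end{equation}
for $t\ge0$, with a continuous initial function $x=\phi$ on $[-h,0]$. We call a delay system \emph{exponentially stable with rate $\sigma$} if, for some constant $\beta$, all its solutions obey $\|x(t)\|\le\beta\|\phi\|e^{-\sigma t}$ for $t\ge0$. Here $\|\phi\|$ is the supremum norm.

The next lemma is the standard root criterion \cite[Ch.~7]{HV}. It involves neither the LMI nor the weights, and we recall the usual proof only for completeness.

\begin{lemma}\label{lm:root}
If \eqref{sys} has no solution $e^{\lambda t}v$ with $0\ne v\in\mathbb{C}^n$ and $\re\lambda\ge-\sigma$, then it is exponentially stable with rate $\sigma$.
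\end{lemma}

\begin{proof}
Let $S(t)\phi=x(t+\cdot)$ be the solution semigroup on $C([-h,0],\mathbb{C}^n)$. By Gronwall's inequality, $x$ and $\dot x$ are $O(\|\phi\|)$ on $[0,h]$. So $S(t)$ is uniformly bounded for $t\le h$, and $S(h)$ is compact by the Arzel\`a--Ascoli theorem. If the spectral radius of $S(h)$ is less than $e^{-\sigma h}$, then $\|S(h)^m\|=O(e^{-\sigma mh})$ and we are done.

Otherwise $S(h)$ has an eigenvalue $\mu$ with $|\mu|\ge e^{-\sigma h}$. Its eigenspace is finite dimensional and invariant under every $S(t)$, so on it $S(t)=e^{tB}$ for some matrix $B$. An eigenvector of $B$ generates a nonzero solution $e^{\lambda t}v$ with $e^{\lambda h}=\mu$, contrary to the hypothesis.
\end{proof}

\section{Weighted integral inequalities}\label{sec:3}

Fix $\alpha\ge0$, an interval $[a,b]$ of length $\ell>0$, a symmetric matrix $R\ge0$ and $\varphi\in L^2([a,b],\mathbb{C}^n)$. For integers $k\ge0$ put
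\begin{align*}
I_k&=\int_a^b\frac{(s-a)^k}{k!}e^{\alpha(s-b)}R[\varphi(s)]ds,\\
y_k&=\int_a^b\frac{(s-a)^k}{k!}\varphi(s)ds,\\
g_k&=\int_a^b\frac{(s-a)^k}{k!}e^{\alpha(b-s)}ds,\\
\delta_k&=\frac{(k+2)g_kg_{k+2}}{(k+1)g_{k+1}^2}-1.
\end{align*}
By Fubini's theorem, $I_k$ and $y_k$ are $(k+1)$-fold iterated integrals, which is how they appear in \cite{HT}. For instance, $y_1=\int_a^b\int_s^b\varphi(u)duds$.

\begin{lemma}\label{lm:wii}
For every $k\ge0$ we have $\delta_k>0$ and
\begin{equation}\label{wii}
I_k\ge\frac1{g_k}R[y_k]+\frac1{g_k\delta_k}R\Big[y_k-\frac{g_k}{g_{k+1}}y_{k+1}\Big].
\end{equation}
\end{lemma}

\begin{proof}
By summing over the coordinates of $R^{1/2}\varphi$, we may assume $n=1$ and $R=1$. Use the inner product on $[a,b]$ with weight $(s-a)^ke^{\alpha(b-s)}/k!$. The integrals of $1$, $s-a$ and $(s-a)^2$ against this weight are $g_k$, $(k+1)g_{k+1}$ and $(k+1)(k+2)g_{k+2}$. Hence
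\[
p(s)=1-\frac{g_k}{(k+1)g_{k+1}}(s-a)
\]
is orthogonal to $1$, and $0<\|p\|^2=g_k\delta_k$. For $f(s)=e^{\alpha(s-b)}\varphi(s)$ we have
\[
\|f\|^2=I_k,\quad\langle f,1\rangle=y_k,\quad
\langle f,p\rangle=y_k-\frac{g_k}{g_{k+1}}y_{k+1}.
\]
Thus \eqref{wii} is Bessel's inequality for $f$ and the pair $1,p$.
\end{proof}

It remains to pass to the notation of \cite{HT}. Let $\alpha>0$, $z=\alpha\ell$, $\gamma_k=e^z-\sum_{j=0}^kz^j/j!$ and
\begin{align*}
L_1&=\begin{bmatrix}1&-\alpha\gamma_0/\gamma_1\end{bmatrix},\quad
L_2=\begin{bmatrix}1&-\alpha\gamma_1/\gamma_2\end{bmatrix},\\
\rho_0&=\frac{\gamma_0}{\gamma_1^2}\big\{\gamma_0^2-z^2e^z\big\},\\
\rho_1&=\frac{\gamma_1}{\gamma_2^2}\big\{2\gamma_1^2-z^2(z+(z-1)\gamma_0)\big\}.
\end{align*}

\begin{corollary}[{\cite[Lemmas 2 and 3]{HT}}]\label{cr:wii}
For $\alpha>0$, the constants $\rho_0,\rho_1$ are positive and
\begin{align}
I_0&\ge\frac{\alpha}{\gamma_0}R[y_0]
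+\frac{\alpha}{\rho_0}(L_1^TL_1\otimes R)[\col\{y_0,y_1\}],\label{single}\\
I_1&\ge\frac{\alpha^2}{\gamma_1}R[y_1]
+\frac{4\alpha^2}{\rho_1}(L_2^TL_2\otimes R)[\col\{y_1,y_2\}].\label{double}
\end{align}
\end{corollary}

\begin{proof}
Taylor's formula with integral remainder says that $g_k=\gamma_k/\alpha^{k+1}$. By the recursion $\gamma_k=\gamma_{k-1}-z^k/k!$, the braces in $\rho_0$ and $\rho_1$ equal $2\gamma_0\gamma_2-\gamma_1^2$ and $6\gamma_1\gamma_3-4\gamma_2^2$, respectively. So $\rho_0=\gamma_0\delta_0$ and $\rho_1=4\gamma_1\delta_1$, and \eqref{single}, \eqref{double} are the cases $k=0,1$ of \eqref{wii}.
\end{proof}

\begin{remark}\label{rm:wirt}
For $\alpha=0$ we have $g_k=\ell^{k+1}/(k+1)!$ and $\delta_0=1/3$. With $k=0$ and $\varphi=\dot x$, \eqref{wii} becomes the Wirtinger-based inequality of \cite{SG13},
\begin{multline}\label{wirt}
R[x(b)-x(a)]+3R[x(b)+x(a)-2\bar x_{[a,b]}]\\
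\le\ell\int_a^bR[\dot x(s)]ds,
\end{multline}
where $\bar x_{[a,b]}$ is the mean of $x$ over $[a,b]$. With the convention $\bar x_{[a,a]}=x(a)$, it also holds for $\ell=0$.
\end{remark}

\section{Exponential estimates}\label{sec:4}

\subsection{Constant discrete and distributed delays}\label{sec:4a}

Let $e_1,\ldots,e_4\in\mathbb{R}^{n\times4n}$ be the block rows of the identity matrix, and take the constants of Section~\ref{sec:3} with $\ell=h$. The matrices of \cite{HT} are $\mathcal{A}=A_0e_1+A_1e_2+A_2e_3$ and
\begin{align*}
F_0&=\col\{e_1,e_3,e_4\},\\
F_1&=\col\{\mathcal{A},\,e_1-e_2,\,he_1-e_3\},\\
F_2&=\col\{e_1-e_2,\,he_1-e_3\},\\
F_3&=\col\{he_1-e_3,\,\tfrac{h^2}2e_1-e_4\},\\
\Pi_0&=F_0^TPF_1+F_1^TPF_0+\alpha F_0^TPF_0,\\
\Pi_1&=e_1^TQe_1-e^{-\alpha h}e_2^TQe_2+\mathcal{A}^T(hR+\tfrac{h^2}2Z)\mathcal{A},\\
\Pi_2&=\frac{\alpha}{\gamma_0}(e_1-e_2)^TR(e_1-e_2)
+\frac{\alpha}{\rho_0}F_2^T(L_1^TL_1\otimes R)F_2,\\
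\Pi_3&=\frac{\alpha^2}{\gamma_1}(he_1-e_3)^TZ(he_1-e_3)\\
&\quad+\frac{4\alpha^2}{\rho_1}F_3^T(L_2^TL_2\otimes Z)F_3.
\end{align*}

\begin{theorem}[{\cite[Theorem 1]{HT}}]\label{thm:main}
Let $\alpha,h>0$. If
\begin{equation}\label{lmi}
\Pi_0+\Pi_1-\Pi_2-\Pi_3<0
\end{equation}
for some symmetric positive definite $P\in\mathbb{R}^{3n\times3n}$ and $Q,R,Z\in\mathbb{R}^{n\times n}$, then \eqref{sys} is exponentially stable with rate $\alpha/2$.
\end{theorem}

\begin{proof}
If not, Lemma~\ref{lm:root} gives a solution $x(s)=e^{\lambda s}v$ with $v\ne0$ and $\nu:=\alpha+2\re\lambda\ge0$. We test \eqref{lmi} on the nonzero vector
\[
\chi=\col\Big\{x(0),x(-h),\int_{-h}^0\!x(s)ds,\int_{-h}^0\!(s+h)x(s)ds\Big\}.
\]
Equation \eqref{sys} at $t=0$ reads $\mathcal{A}\chi=\lambda v$. Take $\varphi=\dot x$ on $[-h,0]$. Integration by parts gives
\begin{equation}\label{parts}
F_2\chi=\col\{y_0,y_1\},\qquad F_3\chi=\col\{y_1,y_2\}.
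\end{equation}
Since $\dot x=\lambda x$, we also have $y_0=\lambda e_3\chi$ and $y_1=\lambda e_4\chi$, so $F_1\chi=\lambda F_0\chi$. Therefore
\begin{align*}
\Pi_0[\chi]&=\nu P[F_0\chi],\\
\Pi_1[\chi]&=(1-e^{-\nu h})Q[v]+hR[\lambda v]+\tfrac{h^2}2Z[\lambda v].
\end{align*}
On $[-h,0]$ we have $e^{\alpha s}|e^{\lambda s}|^2=e^{\nu s}\le1$. Hence \eqref{parts} and Corollary~\ref{cr:wii}, with $Z$ in place of $R$ in \eqref{double}, yield
\begin{align*}
\Pi_2[\chi]&\le R[\lambda v]\int_{-h}^0e^{\nu s}ds\le hR[\lambda v],\\
\Pi_3[\chi]&\le Z[\lambda v]\int_{-h}^0(s+h)e^{\nu s}ds\le\tfrac{h^2}2Z[\lambda v].
\end{align*}
Thus $(\Pi_0+\Pi_1-\Pi_2-\Pi_3)[\chi]\ge0$, contradicting \eqref{lmi}.
\end{proof}

\begin{remark}
The inequalities were applied only to an exponential function, so the regularity of $\phi$ plays no role. The estimate holds in the supremum norm for every continuous $\phi$. This includes, for example, $\phi(s)=\sqrt{-s}$ when $n=1$, on which the functional of \cite{HT} is infinite.
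\end{remark}

\subsection{Interval time-varying delay}\label{sec:4b}

Let $A,A_d\in\mathbb{R}^{n\times n}$, and let $h(\cdot)$ be measurable with $0\le h_1\le h(t)\le h_2$. We now study
\begin{equation}\label{sys2}
\dot x(t)=Ax(t)+A_dx(t-h(t))\quad\text{for a.e. }t\ge0,
\end{equation}
with a continuous initial function $\phi$ on $[-h_2,0]$.

In this subsection $e_1,\ldots,e_7\in\mathbb{R}^{n\times7n}$ are the block rows of the identity matrix, and $\gamma_0,\rho_0,L_1$ are taken with $\ell=h_1$. Following \cite{HT}, put $\mathcal{A}=Ae_1+A_de_3$, $h_{12}=h_2-h_1$, $\tilde R_2=\operatorname{diag}\{R_2,3R_2\}$ and
\begin{align*}
\Upsilon(h)&=\col\{e_1,\,h_1e_5,\,(h-h_1)e_6+(h_2-h)e_7\},\\
\Upsilon_0&=\col\{\mathcal{A},\,e_1-e_2,\,e_2-e_4\},\\
\Upsilon_1&=\col\{e_1-e_2,\,h_1(e_1-e_5)\},\\
\Upsilon_2&=\col\{e_2-e_3,\,e_2+e_3-2e_6\},\\
\Upsilon_3&=\col\{e_3-e_4,\,e_3+e_4-2e_7\},\\
\Delta&=\col\{\Upsilon_2,\Upsilon_3\},\qquad
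\Pi=\begin{bmatrix}\tilde R_2&X\\X^T&\tilde R_2\end{bmatrix},\\
\Omega_0(h)&=\Upsilon(h)^TP\Upsilon_0+\Upsilon_0^TP\Upsilon(h)+\alpha\Upsilon(h)^TP\Upsilon(h),\\
\Omega_1&=e_1^TQ_1e_1+e^{-\alpha h_1}e_2^T(Q_2-Q_1)e_2\\
&\quad-e^{-\alpha h_2}e_4^TQ_2e_4,\\
\Omega_2&=\mathcal{A}^T(h_1^2R_1+h_{12}^2e^{\alpha h_1}R_2)\mathcal{A},\\
\Omega_3&=\frac{\alpha h_1}{\gamma_0}(e_1-e_2)^TR_1(e_1-e_2)\\
&\quad+\frac{\alpha h_1}{\rho_0}\Upsilon_1^T(L_1^TL_1\otimes R_1)\Upsilon_1,\\
\Omega(h)&=\Omega_0(h)+\Omega_1+\Omega_2-\Omega_3-e^{-\alpha h_{12}}\Delta^T\Pi\Delta.
\end{align*}
For $h_1=0$ we read $\Omega_3$ as its limit, which is given by $\Omega_3[\chi]=R_1[(e_1-e_2)\chi]+3R_1[(e_1+e_2-2e_5)\chi]$.

\begin{theorem}[{\cite[Theorem 2]{HT}}]\label{thm:var}
Let $\alpha>0$. If $\Pi\ge0$, $\Omega(h_1)<0$ and $\Omega(h_2)<0$ for some $X\in\mathbb{R}^{2n\times2n}$ and some symmetric positive definite $P\in\mathbb{R}^{3n\times3n}$ and $Q_1,Q_2,R_1,R_2\in\mathbb{R}^{n\times n}$, then \eqref{sys2} is exponentially stable with rate $\alpha/2$.
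\end{theorem}

\begin{proof}
For $t\ge h_2$ let $J_1=[t-h_1,t]$, $J_2=[t-h(t),t-h_1]$, $J_3=[t-h_2,t-h(t)]$ and
\begin{multline*}
\chi=\col\{x(t),x(t-h_1),x(t-h(t)),x(t-h_2),\\
\bar x_{J_1},\bar x_{J_2},\bar x_{J_3}\}.
\end{multline*}
As noted in \cite{HT}, $\Omega(h)[\chi]$ is convex in $h$, its only non-affine term being $\alpha P[\Upsilon(h)\chi]$. So $\Omega(h(t))[\chi]\le0$.

We bound the two subtracted terms. By \eqref{single},
\begin{equation}\label{b1}
\Omega_3[\chi]\le h_1\int_{J_1}e^{\alpha(s-t)}R_1[\dot x(s)]ds;
\end{equation}
for $h_1=0$ both sides vanish. Next let $E_i=\int_{J_i}R_2[\dot x(s)]ds$. Since $\Pi\ge0$, the function $\Pi[\cdot]^{1/2}$ is a seminorm. The triangle inequality, \eqref{wirt} and the Cauchy--Schwarz inequality give
\begin{equation}\label{b2}
\begin{aligned}
\Pi[\Delta\chi]^{1/2}&\le\tilde R_2[\Upsilon_2\chi]^{1/2}+\tilde R_2[\Upsilon_3\chi]^{1/2}\\
&\le\sqrt{|J_2|E_2}+\sqrt{|J_3|E_3}\\
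&\le\sqrt{h_{12}(E_2+E_3)}.
\end{aligned}
\end{equation}

The vector $\Upsilon(h(t))\chi=\col\{x(t),\int_{t-h_1}^tx,\int_{t-h_2}^{t-h_1}x\}$ is locally absolutely continuous in $t$, with derivative $\Upsilon_0\chi$. So $w(t)=e^{\alpha t}P[\Upsilon(h(t))\chi]$ satisfies $\dot w=e^{\alpha t}\Omega_0(h(t))[\chi]$ almost everywhere. Put $q_i(t)=e^{\alpha t}Q_i[x(t)]$ and $r_i(t)=e^{\alpha t}R_i[\dot x(t)]$. Insert \eqref{b1} and \eqref{b2} into $e^{\alpha t}\Omega(h(t))[\chi]\le0$, and use $e^{\alpha(t-h_2)}\le e^{\alpha s}$ for $s\in J_2\cup J_3$. This gives
\begin{align*}
\dot w(t)\le{}&\{q_1(t-h_1)-q_1(t)\}+\{q_2(t-h_2)-q_2(t-h_1)\}\\
&+h_1\int_0^{h_1}\{r_1(t-s)-r_1(t)\}ds\\
&+h_{12}e^{\alpha h_1}\int_{h_1}^{h_2}\{r_2(t-s)-r_2(t)\}ds.
\end{align*}
Each brace has the form $f(t-s)-f(t-u)$ with $f\ge0$ and $0\le u\le s\le h_2$. Its integral over $h_2\le t\le\tau$ equals
\begin{equation}\label{tel}
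\int_{h_2-s}^{h_2-u}f-\int_{\tau-s}^{\tau-u}f\le\int_0^{h_2}f.
\end{equation}
By Gronwall's inequality, $x$ and $\dot x$ are $O(\|\phi\|)$ on $[0,h_2]$. Hence $w(h_2)$ and the right-hand side of \eqref{tel} are $O(\|\phi\|^2)$, and so is $w(\tau)$, uniformly in $\tau\ge h_2$. Since $w(\tau)\ge\lambda_{\min}(P)e^{\alpha\tau}\|x(\tau)\|^2$, the theorem follows.
\end{proof}

\begin{remark}
Estimate \eqref{b2} does the work of the reciprocally convex combination lemma \cite{PKJ}. It divides by neither $h(t)-h_1$ nor $h_2-h(t)$, so no limit is needed when the delay reaches an endpoint. The terms discarded in \eqref{tel} add up to $e^{\alpha\tau}$ times the integral part of the LKF in \cite{HT}. For Theorem~\ref{thm:var}, then, the underlying estimate is the original one, reached without constructing or differentiating that part.
\end{remark}

\begin{remark}
The same integration proves Theorem~\ref{thm:main} without Lemma~\ref{lm:root}. In the notation of Section~\ref{sec:4a}, form $\chi$ from the segment $x(t+\cdot)$ of an arbitrary solution, for $t\ge h$. Then \eqref{parts} still holds, and $\frac{d}{dt}F_0\chi=F_1\chi$. Let $w,q,r,\tilde r$ be $e^{\alpha t}$ times $P[F_0\chi]$, $Q[x(t)]$, $R[\dot x(t)]$, $Z[\dot x(t)]$, respectively. By \eqref{lmi} and Corollary~\ref{cr:wii},
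\begin{align*}
\dot w(t)\le{}&\{q(t-h)-q(t)\}+\int_0^h\{r(t-s)-r(t)\}ds\\
&+\int_0^h(h-s)\{\tilde r(t-s)-\tilde r(t)\}ds,
\end{align*}
and \eqref{tel} with $h_2=h$ gives $w(\tau)=O(\|\phi\|^2)$ as before.
\end{remark}

\section{Conclusion}

The constant-delay criterion of Hien and Trinh holds because its LMI fails on an explicit vector whenever a characteristic root satisfies $\re\lambda\ge-\alpha/2$. Checking this takes Bessel's inequality for two functions and an integration by parts. Their criterion for an interval time-varying delay follows from the same projection inequality, the triangle inequality and one integration in time. Both results keep the original LMIs and decay rates, and cover all continuous initial functions.

\end{document}
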